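\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Feas}{\Theta_{\rm Feas}}
\newcommand{\Opt}{\Theta_{\rm Opt}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
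\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}

\title{Last-iterate convergence of variance reduced extragradient methods\\ for hierarchical variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Tikhonov regularization solves a variational inequality over the solution set of another one. When both operators are merely monotone, its known guarantees for the upper level concern averaged iterates. We prove that the last iterate of the variance reduced extragradient method approaches the hierarchical solution set on compact domains, with no Attouch--Czarnecki condition, sharpness or constraint qualification. For regularization of order $k^{-\delta}$ with $0<\delta<1/2$, and a small constant step size, the feasibility and optimality gaps are almost surely at most $O(k^{-\delta})$ and $O(k^{-(1-2\delta)/3+\eps})$. Both exponents and the threshold $1/2$ are sharp in the worst case. With the entropy in place of the Euclidean norm the result is false: for every such $\delta$ there are matrix games on which the last iterate stays bounded away from feasibility.
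\end{abstract}

\section{Introduction}

Let $\cX$ be a finite dimensional Euclidean space, let $F_1,F_2:\cX\to\cX$ be monotone, and let $g_1,g_2$ be convex. We study the hierarchical variational inequality (VI)
\begin{equation}\label{P}\tag{P}
\text{find }x^*\in\cS_2:=\zer(F_2+\partial g_2)\ \text{ with }\ \ip{F_1(x^*),x-x^*}+g_1(x)-g_1(x^*)\ge0\quad\forall x\in\cS_2,
\end{equation}
whose solution set is denoted by $\cS_1$. The usual approach applies a single-level method to $F_2+\beta_kF_1$ while $\beta_k\downarrow0$. Dvurechensky, Ebner, Schnebel, Shtern and Staudigl \cite{source} combine it with variance reduction and prove rates for ergodic averages when $\beta_k\asymp k^{-\delta}$, $0<\delta<1/2$. In their experiments the last iterate converges almost linearly, in both the Euclidean and the entropic geometry. They leave its convergence as an open problem. Two examples show where the difficulty lies.

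\begin{example}[A game on the upper level]
Let $F_2=0$ and let $F_1$ be the operator of a bilinear game. The effective step size is proportional to $\beta_k$, and the limiting flow cycles. Convergence can come only from the discretization, which contracts by $O(\beta_k^2)$ per step. Once a lower level is present, the iterates are infeasible, and the squared distance to a solution may \emph{grow} by a multiple of $\beta_k\dist(x_k,\cS_2)$ per step.
\end{example}

\begin{example}[A game on the lower level]
In \cite{source} this growth is made summable by a condition going back to Attouch and Czarnecki \cite{AC}. Put $H_i(x,y)=\ip{F_i(y),x-y}+g_i(x)-g_i(y)$. For constant steps, the condition asks that every normal vector $p$ of $\cS_2$ satisfy
\begin{equation}\label{AC}
\sum_k\Big[\sup_{z\in\cS_2,\ y\in\dom g_2}\{H_2(z,y)+\beta_k\ip{p,y}\}-\beta_k\sup_{z\in\cS_2}\ip{p,z}\Big]<\infty .
\end{equation}
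For matching pennies, $H_2(z,y)=0$ whenever $z\in\cS_2$. Then \eqref{AC} forces $\sum_k\beta_k<\infty$, which excludes every $\delta\le1$.
\end{example}

\subsection{Related works}

\paragraph{Variational inequalities.}
The variance reduction scheme is due to Alacaoglu and Malitsky \cite{AM}. For a fixed monotone operator, tight last-iterate rates of the deterministic extragradient method are known \cite{COZ}, and mirror prox converges without averaging \cite{Mert}. Time-varying games are studied in \cite{APFS,Feng}. Problem \eqref{P} needs more than a vanishing residual: to identify $\cS_1$, the regularized residual has to be $o(\beta_k)$. Cai et al.\ \cite{forget} show that entropic methods have no uniform last-iterate rate because they forget the past slowly. Our entropic counterexample builds on this insight.

\paragraph{Hierarchical VIs.}
For a merely monotone upper level, the guarantees in \cite{LPS,SY,DMSS,CMS,source,DSSS} are for averages. The nonergodic result of Moudafi \cite{Moudafi} assumes a priori that the steps of the iteration are negligible relative to the regularization. Two recent deterministic results are closest to ours, and both use a condition of type \eqref{AC}. Bo\c t, Chenchene and Hulett \cite{BCH} prove last-iterate convergence, with upper-level error $o(k^{-(1/2-\delta)})$, when the upper level is convex \emph{minimization}. Their energy contains the objective value. For a general monotone upper level, Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH} bound the lower-level residual at the last iterate, but the upper-level gap only at an average.

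\subsection{Outline of results and comparison}

Theorem~\ref{thm:main} proves last-iterate convergence, with rates on both levels, for the loopless Euclidean method of \cite{source}. It holds in expectation for the whole range of constant step sizes considered there, and almost surely for small steps. To our knowledge it is new even for the deterministic regularized extragradient method. Theorem~\ref{thm:sharp} shows that the exponents $\delta$ and $(1-2\delta)/3$ are sharp. In particular, the rate of \cite{BCH} does not extend to general hierarchical VIs. Theorem~\ref{thm:entropy} answers the question negatively for the entropy.

Our Lyapunov function involves no solution of \eqref{P}. It measures the distance to points with a small regularized residual, and is a nonlinear form of Peetre's $K$-functional \cite{BL}. We move the comparison point by an implicit iteration, in the spirit of the two-trajectory estimates of semigroup theory \cite{Kob}, and lower the weight of its residual as time passes.

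The rates require a compact domain. For unbounded domains we prove convergence under the hypotheses of \cite{source}. We do not determine the exact exponent for each fixed step size, and we do not treat the Euclidean double-loop method of \cite{source} with more than one inner step.

\section{Euclidean Setup}\label{sec:euclid}

\subsection{Preliminaries}

\begin{assumption}\label{A1}
The operators $F_1,F_2$ are monotone and Lipschitz, and $g_1:\cX\to\R$ is convex. The function $g_2$ is proper, convex and Lipschitz on its domain $\cC$, which is compact with diameter at most $D$.
\end{assumption}

Let $M_i>0$ bound the sum of $\sup_\cC\nm{F_i}$ and the Lipschitz constant of $g_i$. For $i=1$ this constant is taken on a neighborhood of $\cC$. Fix $a,b,\delta>0$ and set
\[
\beta_k=\frac a{(k+b)^\delta},\quad V_k=F_2+\beta_kF_1,\quad G_k=g_2+\beta_kg_1,\quad A_\beta=F_2+\partial g_2+\beta(F_1+\partial g_1).
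\]
We use the formula for $\beta_k$ also for real $k$. Each $A_\beta$ is maximally monotone with bounded domain, so it has a zero. Likewise $\cS_2$ and $\cS_1$ are nonempty, compact and convex \cite{BC}. We write $J_A=(I+A)^{-1}$.

\begin{assumption}\label{A2}
The oracle satisfies $\E V_k^\xi(x)=V_k(x)$ and $\E\nm{V_k^\xi(x)-V_k^\xi(y)}^2\le L^2\nm{x-y}^2$ for all $k,x,y$.
\end{assumption}

This is the mean-square condition used in the proofs of \cite{source}. We call the oracle \emph{uniformly Lipschitz} if every realization $V_k^\xi$ is $L$-Lipschitz. For a finite sum, sampling in proportion to the Lipschitz constants of the summands gives such an oracle, with $L$ equal to their sum.

\paragraph{Gap functions.} We use
\[
\Feas(x)=\sup_{y\in\cC}H_2(x,y),\qquad \Opt(x)=\sup_{y\in\cS_2}H_1(x,y).
\]
On $\cC$ these are Lipschitz with constants $M_2$ and $M_1$. The second can be negative outside $\cS_2$. By Minty's lemma, the nonnegative function $\Feas+[\Opt]_+$ vanishes exactly on $\cS_1$. By compactness, a sequence in $\cC$ along which it tends to zero approaches $\cS_1$.

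\subsection{Hierarchical extragradient with variance reduction}

\begin{algorithm}[{\cite[Algorithm 1]{source}}]\label{alg}
Choose $\theta\in(0,1]$, $\gamma\in(0,1)$ and $x_0=w_0\in\cC$. Set $\alpha=1-\theta$ and $\tau=\gamma\sqrt\theta/L$. Using independent samples $\xi_k$ and independent coin flips, iterate
\begin{align*}
z_k&=\alpha x_k+\theta w_k,\\
y_{k+1}&=\prox_{\tau G_k}\big(z_k-\tau V_k(w_k)\big),\\
x_{k+1}&=\prox_{\tau G_k}\big(z_k-\tau[V_k(w_k)+V_k^{\xi_k}(y_{k+1})-V_k^{\xi_k}(w_k)]\big),\\
w_{k+1}&=x_{k+1}\text{ with probability }\theta,\quad w_{k+1}=w_k\text{ otherwise.}
\end{align*}
\end{algorithm}

Let $0=k_0<k_1<\cdots$ be the times at which the snapshot is refreshed, and put $w^s=w_{k_s}=x_{k_s}$. This is the last iterate plotted in \cite{source}. The epoch lengths $k_{s+1}-k_s$ are independent and geometric with mean $1/\theta$. Let $\cH_s$ be the history up to time $k_s$. With $\theta=1$ and an exact oracle, Algorithm~\ref{alg} is the deterministic regularized extragradient method.

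\subsection{Analysis}

Put $\lambda=\tau/\theta$. For $w\in\cC$ and $N\ge1$, define
\begin{equation}\label{Phi}
\Phi_N(w,\beta)=\min\big\{\nm{w-u}^2+N\lambda^2\nm v^2:\ v\in A_\beta u\big\}.
\end{equation}
The minimum exists because the graph of $A_\beta$ is closed. This energy controls both gaps.

\begin{lemma}\label{lem:Phi}
Let $\beta,\beta'>0$ and $R=\nm{w-J_{\lambda A_\beta}w}$. Then
\begin{enumerate}
\item[(i)] $\Phi_N(w,\beta)\le D^2$ and $R^2/2\le\Phi_N(w,\beta)\le(N+1)R^2$;
\item[(ii)] $|\Phi_N(w,\beta)-\Phi_N(w,\beta')|\le2\sqrt N\lambda M_1D|\beta-\beta'|$;
\item[(iii)] $\Opt(w)\le\big(M_1+\frac D{\lambda\beta\sqrt N}\big)\Phi_N(w,\beta)^{1/2}$;
\item[(iv)] $\Feas(w)\le M_1D\beta+\big(M_2+\frac D\lambda\big)\Phi_1(w,\beta)^{1/2}$.
\end{enumerate}
\end{lemma}

The central estimate says that an epoch contracts the energy if we lower $N$ by a fixed amount. Write
\[
\Phi_N^s=\Phi_N(w^s,\beta_{k_s}),\qquad e_s=\frac{2\lambda M_1D}\theta(\beta_{k_s}-\beta_{k_s+1}),\qquad \kappa=\frac{(1-\gamma)^2}{(1+\gamma)^3}.
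\]

\begin{lemma}\label{lem:energy}
Under Assumptions \ref{A1} and \ref{A2} there is $h=h(\gamma,\theta)\in[\frac\gamma8,\frac\gamma{1-\gamma}]$ such that, for all $N\ge1$,
\begin{equation}\label{energy1}
\E[\Phi_N^{s+1}\mid\cH_s]\le\Big(1-\frac{\kappa h}{N+h+1}\Big)\Phi_{N+h}^s+3\sqrt N e_s .
\end{equation}
For every $p\ge2$ there is a constant $C_p$, depending only on $p$, with the following property. If the oracle is uniformly Lipschitz and $\kappa_p:=1-C_p\gamma>0$, then
\begin{equation}\label{energyp}
\E[(\Phi_N^{s+1})^p\mid\cH_s]^{1/p}\le\Big(1-\frac{\kappa_p h}{N+h+1}\Big)\Phi_{N+h}^s+C_p\sqrt N e_s .
\end{equation}
\end{lemma}

We apply these inequalities only over the last $T\asymp s^{2(1+\delta)/3}$ epochs, and arrive at the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<\delta<1/2$.
\begin{enumerate}
\item[(i)] Let $\gamma\in(0,1)$ be arbitrary, and put $\bar k=\E k_s=s/\theta$. For all large $s$,
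\begin{align}
\E[\Opt(w^s)]_+&\le C_\gamma M_1D\Big(\frac{LD}{M_1\beta_{\bar k}\sqrt{\bar k}}\Big)^{2\kappa/3}=O\big(s^{-\kappa(1-2\delta)/3}\big),\label{rate}\\
\E\,\Feas(w^s)&=O\big(s^{-\delta}+s^{-\kappa(1+\delta)/3}\big),\notag
\end{align}
where $C_\gamma$ depends only on $\gamma$. In particular, $\E\dist(w^s,\cS_1)\to0$.
\item[(ii)] Let $0<\eps<(1-2\delta)/3$. There is $\gamma_\eps>0$, depending only on $\eps$, such that for a uniformly Lipschitz oracle and $\gamma\le\gamma_\eps$, almost surely
\[
\Feas(w_k)=O(k^{-\delta}),\qquad[\Opt(w_k)]_+=O\big(k^{-(1-2\delta)/3+\eps}\big),\qquad\dist(w_k,\cS_1)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds in (i) depend on the problem only through $L,D,M_1,M_2$. They hold as soon as $1\le(D/(\lambda M_1\beta_{\bar k}))^2\le s/8$. As a function of the expected iteration count $\bar k$, the bound \eqref{rate} does not involve $\theta$. For a sum of $n$ terms and $\theta=1/n$, an iteration evaluates $O(1)$ summands on average, compared with order $n$ for the deterministic method.
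\end{remark}

Since $\kappa\to1$ as $\gamma\to0$, the next theorem identifies the best possible exponents. Its examples are deterministic.

\begin{theorem}\label{thm:sharp}
Fix $a,b,L>0$ and $\gamma\in(0,1)$. Consider Algorithm~\ref{alg} with $\theta=1$ and an exact oracle. There are problems satisfying Assumptions \ref{A1} and \ref{A2}, and starting points, with the following properties.
\begin{enumerate}
\item[(i)] Let $0<\delta\le1/2$. For every large $K$ there is a problem in $\R^4$, with a bilinear zero-sum game on each level, for which
\[
\max_{K\le k\le2K}\Opt(w_k)\ge cK^{-(1-2\delta)/3}.
\]
The constants $c>0$, $D$, $M_1$ and $M_2$ do not depend on $K$.
\item[(ii)] For every $\delta>0$ there is a problem in $\R^2$ with $\liminf_k k^\delta\Feas(w_k)>0$.
\item[(iii)] For every $\delta>1/2$ there is a problem in $\R^2$ with $\inf_k\dist(w_k,\cS_1)>0$.
\end{enumerate}
\end{theorem}

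Thus both gaps of the last iterate vanish uniformly over the problem class exactly when $0<\delta<1/2$. The supremum of the exponents attainable on both levels is $1/5$, at $\delta=1/5$.

Under the hypotheses of \cite{source}, compactness can be dropped and the sequence has a limit.

\begin{proposition}\label{prop:AC}
Replace Assumption~\ref{A1} by the hypotheses of \cite[Lemma 2.5]{source}, which include \eqref{AC}, and let $g_1$ be real valued. If Assumption~\ref{A2} holds and $\delta\le1/2$, then $w_k$ converges almost surely to a point of $\cS_1$.
\end{proposition}

The proofs are in Appendices \ref{app:VI} and \ref{app:euclid}.

\section{Bregman Setup}\label{sec:breg}

Let $\cC$ be a probability simplex, $g_2$ its indicator function, and $g_1=0$. With the entropy, one inner step and an exact oracle, Algorithm 2 of \cite{source} becomes
\begin{equation}\label{MP}
y_k\propto x_k\odot e^{-\tau V_k(x_k)},\qquad x_{k+1}\propto x_k\odot e^{-\tau V_k(y_k)}.
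\end{equation}
Products and exponentials are taken coordinatewise. The snapshot equals $x_k$.

\subsection{Analysis}

\begin{theorem}\label{thm:entropy}
Fix $a,b,\tau>0$, $\gamma\in(0,1)$ and $0<\delta<1/2$. There are skew-symmetric matrices $W_1,W_2$, with all entries of $\tau(W_2+\beta_kW_1)$ bounded by $\gamma$ in absolute value, such that for $F_i(x)=W_ix$ the iteration \eqref{MP} started at the uniform distribution satisfies
\[
\inf_{k\ge0}\Feas(x_k)>0 .
\]
Moreover, $F_1(x^*)=0$ for some $x^*\in\cS_1$.
\end{theorem}

The multiplier at $x^*$ is zero. Hence the summability hypothesis of the ergodic result \cite[Theorem 3.2]{source} holds, and so does its step size condition when $\gamma$ is small. The example also applies to two-player matrix games with payoff matrices $W_1,W_2$: if both players start at the uniform distribution, each follows \eqref{MP}.

The construction, given in Appendix~\ref{app:breg}, produces a rotation with speed of order $\beta_k^m$, where $1/2<m\delta<1$. It is too slow to be damped, but fast enough to average out. The actions that would restore feasibility are then unprofitable on average, and the entropic update drives their weights to zero.

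\appendix

\section{Tools}

We write $\nm\cdot_p$ for the $L^p$ norm of a random variable.

\begin{lemma}[{\cite[Proposition 2.1]{Rio}}]\label{lem:rio}
Let $p\ge2$, and let $X,Y\in L^p$ be real with $\E[Y\mid X]=0$. Then $\nm{X+Y}_p^2\le\nm X_p^2+(p-1)\nm Y_p^2$. Consequently, martingale differences $\mu_i$ satisfy $\nm{\sum_i\mu_i}_p^2\le(p-1)\sum_i\nm{\mu_i}_p^2$.
\end{lemma}

\begin{lemma}\label{lem:unroll}
Let $T$ be an integer, $1\le N\le T$, $0<\kappa\le1$, $\eta\ge0$ and $h\in[\frac\gamma8,\frac\gamma{1-\gamma}]$. Put $n_t=N+h(t+1)+1$. If $\phi_t\ge0$ and
\[
\phi_t\le(1-\kappa h/n_t)\phi_{t+1}+\eta\sqrt{n_t}\qquad(0\le t<T),
\]
then $\phi_0\le C_\gamma(N/T)^\kappa(\phi_T+T^{3/2}\eta)$.
\end{lemma}

\begin{proof}
Since $1-\kappa h/n_t\le(1+h/n_t)^{-\kappa}=(n_t/n_{t+1})^\kappa$, telescoping gives
\[
\phi_0n_0^{-\kappa}\le\phi_Tn_T^{-\kappa}+\eta\sum_{t<T}n_t^{1-\kappa}n_t^{-1/2}.
\]
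Now use $n_0\le(2+h)N$, $n_t\ge h(t+1)$, and $n_t\le(2+h)T$ for $t<T$.
\end{proof}

\section{Facts on variational inequalities}\label{app:VI}

\subsection{Proof of Lemma \ref{lem:Phi}}

Let $(u,v)$ attain the minimum in \eqref{Phi}. Write $v=v_2+\beta v_1$ with $v_i\in(F_i+\partial g_i)(u)$, so that $\nm{v_1}\le M_1$.

For the upper bounds in (i), test \eqref{Phi} with a zero of $A_\beta$ and with $J_{\lambda A_\beta}w$. For the lower bound, $u=J_{\lambda A_\beta}(u+\lambda v)$ gives $\nm{u-J_{\lambda A_\beta}u}\le\lambda\nm v$. As $I-J_{\lambda A_\beta}$ is nonexpansive,
\begin{equation}\label{Rbound}
R\le\nm{w-u}+\lambda\nm v\le(2\Phi_N(w,\beta))^{1/2}.
\end{equation}

For (ii), note that $v+(\beta'-\beta)v_1\in A_{\beta'}u$. By the triangle inequality and symmetry, $\Phi_N(w,\cdot)^{1/2}$ is $\sqrt N\lambda M_1$-Lipschitz. It is also bounded by $D$.

Monotonicity and the subgradient inequality give $H_i(u,y)\le\ip{v_i,u-y}$ for $y\in\cC$. Hence $\Feas(u)\le D(\nm v+\beta M_1)$. For $y\in\cS_2$ we also have $\ip{v_2,u-y}\ge0$, so $\Opt(u)\le D\nm v/\beta$. Parts (iii) and (iv) follow from the Lipschitz continuity of the gaps. \qed

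\subsection{An implicit comparison sequence}

Fix $A=A_\beta$ and $u\in\cC$. The \emph{comparison sequence} of $u$ is
\[
u_0=u,\qquad u_i=J_{\tau A}(\alpha u_{i-1}+\theta u).
\]
It is used only in the analysis. Throughout, $0^0=1$.

\begin{lemma}\label{lem:shadow}
Let $R(u)=\nm{u-J_{\lambda A}u}$ and $i\ge1$.
\begin{enumerate}
\item[(i)] $(1-\alpha^i)R(u)\le\nm{u_i-u}\le2R(u)$.
\item[(ii)] If $v\in Au$, then $\nm{u_i-u}\le(1-\alpha^i)\lambda\nm v$ and $\dist(0,Au_i)\le\nm v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $x\mapsto J_{\tau A}(\alpha x+\theta u)$ is an $\alpha$-contraction with fixed point $J_{\lambda A}u$. This gives (i). If $v\in Au$, then $\nm{u_1-u_0}\le\tau\nm v$, and so $\nm{u_i-u_{i-1}}\le\alpha^{i-1}\tau\nm v$. Summing proves the first claim in (ii). Finally, $\tau Au_i$ contains $\alpha(u_{i-1}-u_i)+\theta(u-u_i)$, whose norm is at most $\alpha^i\tau\nm v+(1-\alpha^i)\tau\nm v$.
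\end{proof}

\section{Proofs of Section \ref{sec:euclid}}\label{app:euclid}

\subsection{Proof of Lemma \ref{lem:energy}}

All expectations and $L^p$ norms in this proof are conditional on $\cH_s$. Put
\[
k=k_s,\quad w=w^s,\quad A=A_{\beta_k},\quad e=e_s,\quad R=\nm{w-J_{\lambda A}w}.
\]
Relabel the iterates of the epoch as $x_0=w,y_1,x_1,\dots$, and continue them indefinitely with the snapshot held at $w$. The epoch length $j$ is independent of this sequence, and $w^{s+1}=x_j$. Convexity of $k\mapsto\beta_k$ gives
\begin{equation}\label{drift}
2\lambda M_1D(\beta_k-\beta_{k+i})\le\theta ie .
\end{equation}

\paragraph{Step 1: one iteration.}
Let $(u_i)$ be the comparison sequence of some $u\in\cC$. Fix $i\ge1$, and abbreviate $V=V_{k+i-1}$, $G=G_{k+i-1}$ and
\[
z=\alpha x_{i-1}+\theta w,\qquad\tilde z=\alpha u_{i-1}+\theta u,\qquad\Delta_i=\tau(V^\xi(y_i)-V^\xi(w)).
\]
Let $\E_i$ average over the sample $\xi$ of this step. Set $\Delta_i^\circ=\Delta_i-\E_i\Delta_i$, so that $\tau V(w)+\Delta_i=\tau V(y_i)+\Delta_i^\circ$. Add the prox inequality for $x_i$, tested at $u_i$, to the one for $y_i$, tested at $x_i$:
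\[
\ip{z-x_i-\Delta_i^\circ,y_i-u_i}-\ip{\Delta_i,x_i-y_i}-\nm{x_i-y_i}^2\ge\tau\big[\ip{V(y_i),y_i-u_i}+G(y_i)-G(u_i)\big].
\]
The vector $(\tilde z-u_i)/\tau\in Au_i$ is within $M_1(\beta_k-\beta_{k+i-1})$ of $(V+\partial G)(u_i)$. By monotonicity, the subgradient inequality and \eqref{drift}, the right side is therefore at least $\ip{\tilde z-u_i,y_i-u_i}-\theta^2ie/2$.

Put $Z=z-\tilde z$, $X=x_i-u_i$ and $Y=y_i-u_i$. We use
\[
2\ip{Z-X,Y}=\nm Z^2-\nm{Z-Y}^2-\nm X^2+\nm{X-Y}^2
\]
and $-2\ip{\Delta_i,X-Y}-\nm{X-Y}^2\le\nm{\Delta_i}^2$ to obtain
\[
\nm X^2\le\nm Z^2-\nm{Z-Y}^2+\nm{\Delta_i}^2-2\ip{\Delta_i^\circ,Y}+\theta^2ie .
\]
The expression $\nm Z^2-\nm{Z-Y}^2$ is affine in $Z=\alpha(x_{i-1}-u_{i-1})+\theta(w-u)$. Also $\E_i\nm{\Delta_i}^2\le\gamma^2\theta\nm{y_i-w}^2$. Hence
\begin{align*}
\nm{x_i-u_i}^2\le{}&\alpha\nm{x_{i-1}-u_{i-1}}^2+\theta\nm{w-u}^2-\theta\nm{(y_i-w)-(u_i-u)}^2\\
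&+\gamma^2\theta\nm{y_i-w}^2+\mu_i+\theta^2ie,
\end{align*}
where $\mu_i=\nm{\Delta_i}^2-\E_i\nm{\Delta_i}^2-2\ip{\Delta_i^\circ,y_i-u_i}$ is a martingale difference.

For a sequence $\mathbf f$ define the Hilbert seminorm $|\mathbf f|_l^2=\theta\sum_{i=1}^l\alpha^{l-i}\nm{f_i}^2$. Its weights sum to at most one. Let $\mathbf y=(y_i-w)_i$, $\mathbf u=(u_i-u)_i$ and $\cM_l=\sum_{i=1}^l\alpha^{l-i}\mu_i$. Unrolling the recursion gives, for every $l\ge1$,
\begin{equation}\label{compare}
\nm{x_l-u_l}^2\le\nm{w-u}^2-|\mathbf y-\mathbf u|_l^2+\gamma^2|\mathbf y|_l^2+\cM_l+\theta le .
\end{equation}
Note that $\E\cM_j=0$ and $\E\theta j=1$.

\paragraph{Step 2: the movement in an epoch controls $R$.}
Put $\varrho^2=\E|\mathbf y|_j^2$ and
\[
c^2=\E\Big[\theta\sum_{i=1}^j\alpha^{j-i}(1-\alpha^i)^2\Big]=\frac{\E(1-\alpha^j)^2}{1+\alpha},\qquad h=\frac{\gamma c^2}{1-\gamma}.
\]
The second expression for $c^2$ follows by exchanging the sums over $i$ and $j$. Since $\E\alpha^j=\alpha/(1+\alpha)\le1/2$, we have $1/8\le c^2\le1$.

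Take $u=w$ in \eqref{compare}. Then $\E|\mathbf y-\mathbf u|_j^2\le\gamma^2\varrho^2+e$, while $\E|\mathbf u|_j^2\ge c^2R^2$ by Lemma~\ref{lem:shadow}(i). The triangle inequality gives $cR\le(1+\gamma)\varrho+\sqrt e$. Therefore $c^2R^2\le(1+\gamma)^3\varrho^2+(1+1/\gamma)e$, which implies
\begin{equation}\label{move}
\kappa hR^2\le\gamma(1-\gamma)\varrho^2+e .
\end{equation}

\paragraph{Step 3: proof of \eqref{energy1}.}
Now let $(u,v)$ attain $\Phi:=\Phi_{N+h}^s$, and put $\sigma=\lambda\nm v$. Lemma~\ref{lem:shadow}(ii), Lemma~\ref{lem:Phi}(ii) and \eqref{drift} give
\[
\Phi_N^{s+1}\le\nm{x_j-u_j}^2+N\sigma^2+\sqrt N\theta je .
\]
Insert \eqref{compare} and Young's inequality $|\mathbf y-\mathbf u|_j^2\ge\gamma|\mathbf y|_j^2-\frac\gamma{1-\gamma}|\mathbf u|_j^2$. The result is
\begin{equation}\label{path}
\Phi_N^{s+1}\le\Phi+U+2\sqrt N\theta je,\qquad
U:=-\gamma(1-\gamma)|\mathbf y|_j^2+\frac\gamma{1-\gamma}|\mathbf u|_j^2-h\sigma^2+\cM_j .
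\end{equation}
By Lemma~\ref{lem:shadow}(ii), $\E|\mathbf u|_j^2\le c^2\sigma^2$. Thus \eqref{move} yields
\begin{equation}\label{EU}
\E U\le-\kappa hR^2+e .
\end{equation}
Since $R^2\ge\Phi/(N+h+1)$, this proves \eqref{energy1}.

\paragraph{Step 4: proof of \eqref{energyp}.}
Here $C$ denotes constants that depend only on $p$, and $\gamma$ is sufficiently small in terms of $p$. For a uniformly Lipschitz oracle,
\[
\nm{x_i-y_i}\le\nm{\Delta_i}\le\gamma\sqrt\theta\nm{y_i-w},\qquad
|\mu_i|\le5\gamma\sqrt\theta\,\nm{y_i-w}\big(\nm{y_i-w}+\nm{u_i-w}\big).
\]
Fix $l$ and put $m_l=\max_{i\le l}(\E\nm{y_i-w}^{2p})^{1/(2p)}\le D$. If $\nm{u_i-w}\le r$ for all $i$, Lemma~\ref{lem:rio} gives
\begin{equation}\label{mart}
\nm{\cM_i}_p\le5\sqrt p\,\gamma\,m_l(m_l+r)\qquad(i\le l).
\end{equation}

First take $u=w$ and $r=2R$. By \eqref{compare}, for $i\le l$ the $L^p$ norm of $\nm{x_i-u_i}^2$ is at most $6\sqrt p\,\gamma(m_l+2R)^2+\theta le$. Moreover,
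\[
(1-\gamma)\nm{y_i-w}\le\nm{x_i-w}\le\nm{x_i-u_i}+2R .
\]
If $6\sqrt p\,\gamma\le1/16$, these two bounds imply $m_l\le10R+4\sqrt{\theta le}$.

Return to the minimizer $(u,v)$, and put $P=\Phi+e$ and $Q=R^2+e$. Lemma~\ref{lem:Phi}(i) gives $Q\le2P$ and $\sigma^2\le2R^2$. By Lemma~\ref{lem:shadow}(ii) and \eqref{Rbound}, we may take $r=\sqrt{2\Phi}$ in \eqref{mart}. Given $j=l$, each term of $U$ therefore has $L^p$ norm at most $C\gamma(1+\theta l)\sqrt{PQ}$. The moments of $\theta j$ are bounded uniformly in $\theta$, so
\[
\nm U_p\le C\gamma\sqrt{PQ}.
\]
In particular $P+\E U\ge P/2$ for small $\gamma$. Lemma~\ref{lem:rio} now gives
\[
\nm{P+U}_p\le\big((P+\E U)^2+C\gamma^2PQ\big)^{1/2}\le P+\E U+C\gamma^2Q .
\]
Combining this with \eqref{path} and \eqref{EU}, we get
\[
\nm{\Phi_N^{s+1}}_p\le\Phi-(\kappa h-C\gamma^2)R^2+C\sqrt Ne .
\]
Since $h\ge\gamma/8$ and $\kappa\ge1-5\gamma$, this is \eqref{energyp} for a large enough $C_p$. Enlarging $C_p$ makes $\kappa_p>0$ imply all the smallness conditions on $\gamma$. \qed

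\subsection{Proof of Theorem \ref{thm:main}}

Put $\bar\beta=\beta_{\bar k}$ and
\[
N_*=\Big(\frac D{\lambda M_1\bar\beta}\Big)^2\asymp s^{2\delta},\qquad T=\lfloor N_*^{1/3}s^{2/3}\rfloor\asymp s^{2(1+\delta)/3}.
\]
As $0<\delta<1/2$, for large $s$ we have $1\le N_*\le s/8$. Then $N_*\le T\le s/2$.

\paragraph{Part (i).}
Let $s/2\le r\le s$, so that $r\ge4$. The negative binomial law of $k_r$ gives
\[
\E k_r^{-2}\le\E\frac1{(k_r-1)(k_r-2)}=\frac{\theta^2}{(r-1)(r-2)}\le\frac{11}{\bar k^2}.
\]
Also $\beta_k-\beta_{k+1}\le a(k+b)^{-1-\delta}\le(\bar\beta/\bar k)\max\{1,(\bar k/k)^2\}$. Hence
\[
\E e_r\le\frac{24\lambda M_1D\bar\beta}s=\frac{24D^2}{s\sqrt{N_*}}\le24D^2T^{-3/2}.
\]
By \eqref{energy1}, Lemma~\ref{lem:unroll} applies to $\phi_t=\E\Phi_{N+ht}^{s-t}$. Since $\phi_T\le D^2$,
\begin{equation}\label{Phirate}
\E\Phi_N^s\le C_\gamma D^2(N/T)^\kappa\qquad(1\le N\le T).
\end{equation}

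Lemma~\ref{lem:Phi}(iii) gives $\Opt(w^s)\le M_1(1+\bar\beta/\beta_{k_s})(\Phi_{N_*}^s)^{1/2}$. The map $k\mapsto\beta_k^{-2}$ is concave, so $\E\beta_{k_s}^{-2}\le\bar\beta^{-2}$. The Cauchy--Schwarz inequality and \eqref{Phirate} yield
\[
\E[\Opt(w^s)]_+\le C_\gamma M_1D\,(N_*/s)^{\kappa/3},\qquad\text{where}\quad\frac{N_*}s=\Big(\frac{LD}{\gamma M_1\bar\beta\sqrt{\bar k}}\Big)^2 .
\]
This is \eqref{rate}. The feasibility bound follows from Lemma~\ref{lem:Phi}(iv), from \eqref{Phirate} with $N=1$, and from $k_s\ge s$. Consequently $\dist(w^s,\cS_1)\to0$ in probability, and in mean because it is bounded.

\paragraph{Part (ii).}
Take $p=2/\eps$ and $\gamma_\eps=\eps/C_p$, so that $\kappa_p\ge1-\eps$. Since $k_r\ge r$, we have the deterministic bound $e_r=O(s^{-1-\delta})=O(T^{-3/2})$ for $r\ge s/2$. Take $L^p$ norms in \eqref{energyp} and apply Lemma~\ref{lem:unroll}. This gives $\nm{\Phi_N^s}_p=O((N/T)^{\kappa_p})$.

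By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
\Phi_N^s\le s^{2/p}(N/T)^{\kappa_p}\qquad\text{for }N\in\{1,N_*\}\text{ and all large }s.
\]
Also $k_s/s\to1/\theta$ almost surely. Lemma~\ref{lem:Phi} therefore gives
\[
[\Opt(w^s)]_+=O\big(s^{-(1-2\delta)/3+\eps}\big),\qquad\Feas(w^s)=O\big(s^{-\delta}+s^{-(1+\delta)/3+\eps}\big)=O(s^{-\delta}).
\]
It remains to recall that $w_k=w^s$ for $k_s\le k<k_{s+1}$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Scaling both operators rescales $\tau$, and scaling $F_1$ rescales $a$. These operations change the gaps by constant factors. We may thus assume $\tau=1$, $L=\gamma$ and $\beta_0\le\gamma/8$. In all examples $g_1=0$ and $g_2$ is the indicator of $\cC$.

We use complex coordinates with the real inner product. Without projections, an extragradient step for $V(x)=\mathrm iH(x-\zeta)$ multiplies $x-\zeta$ by $\mathsf P(H)$, where $\mathsf P(\omega)=1-\mathrm i\omega-\omega^2$. For real $|\omega|\le1/2$,
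\[
|\mathsf P(\omega)|^2=1-\omega^2+\omega^4\le1,\qquad\mathsf P(\omega)=\exp(-\mathrm i\omega+O(\omega^2)).
\]

\paragraph{Part (iii).}
On the unit disc take $F_2=0$, $F_1(x)=\mathrm ix$ and $x_0=1/2$. Then $\cS_1=\{0\}$ and no projection is active. Since $\sum\beta_k^2<\infty$, the numbers $|x_k|=\frac12\prod_{l<k}|\mathsf P(\beta_l)|$ are bounded away from zero.

\paragraph{Part (ii).}
On the unit disc take $F_2(x)=\mathrm i\omega x$ with $\omega=\gamma/2$, and $F_1\equiv1$. The zero of $V_k$ is $\zeta_k=\mathrm i\beta_k/\omega$. Starting from $x_0=\zeta_0$, we have
\[
|x_{k+1}-\zeta_{k+1}|\le|\mathsf P(\omega)|\,|x_k-\zeta_k|+(\beta_k-\beta_{k+1})/\omega .
\]
Thus $|x_k-\zeta_k|\le1/4$, no projection is active, and $x_k-\zeta_k=o(\beta_k)$. Hence $\Feas(x_k)=\omega|x_k|=(1+o(1))\beta_k$.

\paragraph{Part (i).}
The example is a slow passage through resonance, a classical effect for oscillators \cite{Kev}. Let $d=\beta_K-\beta_{K+1}\asymp K^{-1-\delta}$ and $\nu=\sqrt d$. On $\mathbb C^2$ define
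\[
F_1(x)=\mathrm i\,(x^{(1)}+x^{(2)},\,x^{(1)}),\qquad F_2(x)=(0,\ \mathrm i\beta_Kx^{(2)}-\nu).
\]
These are operators of bilinear zero-sum games between $\operatorname{Re}x$ and $\operatorname{Im}x$. We have $V_k(x)=\mathrm iH_kx-(0,\nu)$, with zero $\zeta_k$ for $k\ne K$, where
\[
H_k=\begin{pmatrix}\beta_k&\beta_k\\\beta_k&\beta_K\end{pmatrix},\qquad\zeta_k=\frac{\mathrm i\nu}{\beta_K-\beta_k}(1,-1).
\]
Note that $\nm{H_k}\le\gamma/4$. We first study the iteration without projections, started at $x_0=0$:
\begin{equation}\label{lin}
x_{k+1}=\mathsf P(H_k)x_k+(I-\mathrm iH_k)(0,\nu),\qquad x_{k+1}-\zeta_k=\mathsf P(H_k)(x_k-\zeta_k)\quad(k\ne K).
\end{equation}

For $K/2\le k\le2K$, let $\omega_k<\Omega_k$ be the eigenvalues of $H_k$, with real unit eigenvectors $v_k,v_k'$. The eigenvalues are simple, and $H_k/\beta_K$ depends smoothly on $\beta_k/\beta_K\in[1/2,2]$. So the eigenvectors can be chosen to change by $O(1/K)$ per step. Furthermore,
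\[
\Omega_k\asymp\beta_K,\qquad\omega_k=\beta_k(\beta_K-\beta_k)/\Omega_k,\qquad\Omega_K=2\beta_K,\qquad v_K=(1,-1)/\sqrt2 .
\]
The first row of the eigenvalue equation reads $v_k^{(1)}+v_k^{(2)}=\omega_kv_k^{(1)}/\beta_k$. It shows that $|v_k^{(1)}|$ is bounded away from zero.

Fix a large constant $S$ and put $K_\pm=K\pm\lceil S/\nu\rceil$. All $o(\cdot)$ terms refer to $K\to\infty$. We have $K_\pm=K+o(K)$ and, for large $K$, $\nm{\zeta_{K_\pm}}\le2/S$.

\emph{Before the resonance.} For $k\le K_-$ the points $\zeta_k$ move outward along a ray. By \eqref{lin} and induction, $\nm{x_k-\zeta_k}\le\nm{\zeta_k}$. Hence $\nm{x_k}\le4/S$.

\emph{During the resonance.} On $[K_-,K_+]$ the norm of $x_k$ grows by at most $2\nu$ per step, so it stays bounded in terms of $S$. Put $t_k=\nu(k-K)$ and $f_k=v_k^\top x_k$. Since $\omega_k=\nu t_k/2+o(\nu)$ and $1/K=o(\nu)$, we have uniformly
\[
f_{k+1}=f_k-\nu\big(\mathrm it_kf_k/2+1/\sqrt2\big)+o(\nu).
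\]
This is Euler's scheme for $f'=-\mathrm itf/2-1/\sqrt2$ on $[-S,S]$. Therefore
\[
|f_{K_+}|\ge\frac1{\sqrt2}\Big|\int_{-S}^Se^{\mathrm it^2/4}\,dt\Big|-\frac4S-o(1).
\]
The first term tends to $\sqrt{2\pi}>2$ as $S\to\infty$. Put $\chi_k=v_k^\top(x_k-\zeta_k)$. We can fix $S\ge100$ so that $|\chi_{K_+}|\ge2$ for all large $K$.

\emph{After the resonance.} For $k\ge K_+$ the points $\zeta_k$ move inward along a ray, with total variation at most $2/S$. Hence all $x_k$ and $y_k$ are bounded independently of $K$. Let $\cC$ be a fixed cube containing them and the ball of radius $2$. Then \eqref{lin} describes Algorithm~\ref{alg} on $\cC$, and $D,M_1,M_2$ can be taken independent of $K$. For $K_+\le k<2K$,
\begin{equation}\label{slow}
\chi_{k+1}=\mathsf P(\omega_k)\chi_k+v_{k+1}^\top(\zeta_k-\zeta_{k+1})+O(1/K).
\end{equation}
The coordinate $\chi_k'=v_k'^\top(x_k-\zeta_k)$ satisfies the same recursion with $\Omega_k$ and $v'_{k+1}$.

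Let $k'=K+\lceil\eps d^{-2/3}\rceil$ for a small constant $\eps>0$. Since $\delta\le1/2$, we have $k'-K=O(\eps K)$. Also $\sum_{K_+\le k\le k'}\omega_k^2=O(\eps^3)$. For small $\eps$, \eqref{slow} gives $|\chi_{k'}|\ge1$. At this time $\omega_{k'}\asymp\eps d^{1/3}$ and $\omega_{k'}/\beta_K=O(\eps)$.

\emph{The optimality gap.} The coordinates of $\zeta_k$ sum to zero, so
\[
\Sigma_k:=x_k^{(1)}+x_k^{(2)}=p_k+q_k,\qquad p_k=\chi_k\omega_kv_k^{(1)}/\beta_k,\qquad q_k=\chi_k'\big(v_k'^{(1)}+v_k'^{(2)}\big).
\]
We have $|p_{k'}|\ge c_1d^{1/3}/\beta_K$ with $c_1>0$ independent of $K$. To exclude cancellation by $q_k$, we wait half a period of the fast mode. Let $k''=k'+\lceil\pi/\Omega_{k'}\rceil\le2K$.

There are $O(1/\beta_K)$ steps between $k'$ and $k''$. In each, the additive terms in \eqref{slow} and its analogue are $O(1/K+d^{5/6})=o(d^{1/3})$. The products of the $\mathsf P(\omega_k)$ and of the $\mathsf P(\Omega_k)$ over these steps are $1+O(\eps)$ and $-1+o(1)$. Thus
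\[
p_{k''}=(1+O(\eps)+o(1))\,p_{k'},\qquad q_{k''}=-(1+o(1))\,q_{k'}+o(|p_{k'}|).
\]
Eliminating $q_{k'}$ shows that $|\Sigma_k|\ge|p_{k'}|/2$ for some $k\in\{k',k''\}$, if $\eps$ is small and $K$ is large.

For large $K$, the set $\cS_2$ contains all $y=(y^{(1)},-\mathrm i\nu/\beta_K)$ with $|y^{(1)}|\le1$. As $F_1$ is skew, $\ip{F_1(y),x-y}=-\ip{y,F_1(x)}$. Since $\nu=o(d^{1/3})$, at the time $k$ just found
\[
\Opt(x_k)\ge|\Sigma_k|-O(\nu/\beta_K)\ge\frac{c_1d^{1/3}}{4\beta_K}\ge cK^{-(1-2\delta)/3}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:AC}}

Lemma 2.5 of \cite{source} states that $\alpha\nm{x_k-x^*}^2+\nm{w_k-x^*}^2$ converges almost surely for each $x^*\in\cS_1$. It also shows that $\nm{y_{k+1}-w_k}$ and $\nm{x_{k+1}-y_{k+1}}$ are almost surely square summable. Fix a sample path on which these statements hold for a countable dense subset of $\cS_1$.

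Since $\nm{x_{k+1}-w_{k+1}}\le\nm{x_{k+1}-w_k}$, the differences $x_k-w_k$ are square summable too. Hence $\nm{w_k-x^*}$ converges on the dense subset, and so for every $x^*\in\cS_1$. Moreover,
\[
v_k=(z_k-y_{k+1})/\tau+V_k(y_{k+1})-V_k(w_k)\in A_{\beta_k}y_{k+1}
\]
is square summable. Because $\sum\beta_k^2=\infty$, along a subsequence $v_k/\beta_k\to0$ and $y_{k+1}\to\bar x$.

The operator $F_1+\partial g_1$ is locally bounded and the graph of $F_2+\partial g_2$ is closed, so $\bar x\in\cS_2$. As in Appendix~\ref{app:VI}, $H_1(y_{k+1},y)\le\nm{v_k}\nm{y_{k+1}-y}/\beta_k$ for $y\in\cS_2$. In the limit, Minty's lemma gives $\bar x\in\cS_1$. Thus $\nm{w_k-\bar x}$ converges, and its limit is zero. \qed

\section{Proofs of Section \ref{sec:breg}}\label{app:breg}

We prove Theorem~\ref{thm:entropy}. By scaling the matrices, we may assume $\tau\le\gamma/2$ and take $a$ as small as we wish. In particular, $a\le1$ and $\beta_0\le1/2$.

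\subsection{The games}

Let $m$ be the least integer with $m\delta>1/2$. Then $m\delta<1$, so
\begin{equation}\label{mchoice}
\sum_k\beta_k^{2m}=O(a^2),\qquad\beta_k^{-m}=o(k).
\end{equation}
Put $n=2m+1$, and identify $E=\one^\perp\subset\R^n$ isometrically with $\R^m\times\R^m$. Let $\mathsf N$ be the $m\times m$ nilpotent Jordan block. Define a skew matrix $B(\beta)$ by
\[
B(\beta)\one=0,\qquad B(\beta)|_E=\begin{pmatrix}0&\mathsf N+\beta I\\-(\mathsf N+\beta I)^\top&0\end{pmatrix}.
\]
Let $0<\beta\le1/2$. By Weyl's inequality, $m-1$ singular values of $\mathsf N+\beta I$ lie in $[1/2,3/2]$. The determinant is $\beta^m$, so the remaining one is $O(\beta^m)$. On $E$, the inverse $B(\beta)^{-1}$ is a polynomial of degree $m$ in $1/\beta$, and $B(0)$ has a nontrivial kernel.

For $\eta\in(0,1/n)$ let $\mathsf Q=I-(1/n-\eta)\one\one^\top$. On the simplex in $\R^n\times\R^n$, define $W_1,W_2$ by
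\[
(W_2+\beta W_1)(p,q)=\big(B(\beta)p-\mathsf Qq,\ \mathsf Qp\big).
\]
This matrix is skew, with entries bounded by $3/2$. The point $x^*=(\one/n,0)$ satisfies $W_2x^*=(0,\eta\one)$ and $W_1x^*=0$. Hence $x^*\in\cS_1$.

\subsection{The iteration in dual coordinates}

Write $x_k=(p_k,q_k)$ and $y_k=(p_k',q_k')$, and put $\eps_k=\one^\top q_k$ and $B_k=B(\beta_k)$. Let $z_k,z_k'$ be the projections of $\log p_k,\log p_k'$ onto $E$. On $E$ define
\[
\Psi(z)=\log\Big(\frac1n\sum_ie^{z_i}\Big),\qquad\psi(z)=\nabla\Psi(z)=\frac{e^z}{\one^\top e^z}-\frac\one n .
\]
Near zero, $\Psi(z)=(1+O(\nm z))\nm z^2/(2n)$ and $D\psi(z)=I/n+O(\nm z)$. Below, the constants in $O(\cdot)$ depend only on $\delta,b,\tau$.

We have $p_k=(1-\eps_k)(\one/n+\psi(z_k))$ and $\one^\top q_k'=O(\eps_k)$. So \eqref{MP} gives
\begin{equation}\label{dual}
z_k'=z_k-\tau B_k\psi(z_k)+O(\eps_k),\qquad z_{k+1}=z_k-\tau B_k\psi(z_k')+O(\eps_k),
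\end{equation}
with error terms in $E$.

The parameters are chosen in the following order.
\begin{enumerate}
\item Take $\rho>0$ small.
\item Take $\eta$ so that $\min_i\psi(z)_i\le-3\eta$ whenever $\rho/2\le\nm z\le2\rho$. This is possible by compactness, since $\psi(z)$ is a nonzero element of $E$ for $z\ne0$.
\item Take $a$ and $\nu>0$ small in terms of $\rho$, with $\nu\le\min\{\rho,1/2\}$.
\item Take $z_0$ with $0.9\rho<\nm{z_0}<1.1\rho$, $\nm{B(0)\psi(z_0)}<a$ and $\psi(z_0)$ rational. The first two conditions define an open set. It is nonempty because $\psi$ is a local diffeomorphism and $B(0)$ has a kernel in $E$.
\item Take $\eps_0\in(0,\nu)$ small and rational, and set $q_0=\eps_0\one/n$.
\end{enumerate}
We prove by induction on $k$ that
\begin{equation}\label{ind}
\rho/2\le\nm{z_l}\le2\rho\quad(l\le k),\qquad\sum_{l\le k}\eps_l\le\nu .
\end{equation}
This holds for $k=0$. Assume it for $k$. Then $z_l'$ and $z_{l+1}$ are $O(\rho)$ for $l\le k$.

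\paragraph{The rotation is not damped.}
Put $r_l=B_l\psi(z_l)$ and $t=\tau/n$. Linearizing $\psi$ in \eqref{dual} gives
\[
r_{l+1}=(I-tB_l+t^2B_l^2)r_l+O\big(\rho\nm{r_l}+\eps_l+\beta_l-\beta_{l+1}\big).
\]
The matrix $I-tB_l+t^2B_l^2$ is normal and has norm at most one. On the invariant subspace where the singular values of $B_l$ lie in $[1/2,3/2]$, its norm is at most $1-2c$, for a fixed $c>0$. The component of $r_l$ in the remaining plane is $O(\beta_l^m)$. For small $\rho$ we obtain
\[
\nm{r_{l+1}}\le(1-c)\nm{r_l}+O\big(\beta_l^m+\eps_l+\beta_l-\beta_{l+1}\big).
\]
Since $\nm{r_0}=O(a)$, Young's convolution inequality and \eqref{mchoice} give $\sum_{l\le k}\nm{r_l}^2=O(a^2+\nu^2)$.

Expand $\Psi$ around $z_l'$ and use the skewness of $B_l$:
\[
\Psi(z_{l+1})-\Psi(z_l)=\ip{\psi(z_l'),z_{l+1}-z_l}+O(\nm{r_l}^2+\eps_l^2)=O(\nm{r_l}^2+\eps_l).
\]
Thus $|\Psi(z_{k+1})-\Psi(z_0)|=O(a^2+\nu)$. For $a$ and $\nu$ small in terms of $\rho$, this gives $\rho/2\le\nm{z_{k+1}}\le2\rho$.

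\paragraph{The additional actions die out.}
Solve the second relation in \eqref{dual} for $\psi(z_l')$. The powers of $1/\beta_l$ increase with $l$ and the $z_l$ are bounded, so summation by parts gives
\[
\tau\sum_{l\le k}\psi(z_l')=\sum_{l\le k}B_l^{-1}\big(z_l-z_{l+1}+O(\eps_l)\big)=O(\beta_k^{-m}).
\]
Fix a coordinate $i$ and put $\ell_l=\log q_{l,i}-\frac1n\one^\top\log p_l$. Then $q_{l,i}\le e^{\ell_l}$ and $e^{\ell_0}=O(\eps_0)$. Since $\mathsf Q(\one/n+\psi)=\psi+\eta\one$ and $\one^\top B_l=0$, the update \eqref{MP} gives
\[
\ell_{l+1}-\ell_l=-\tau\big(\psi(z_l')_i+\eta\big)+O(\eps_l).
\]
Summing over $l\le k$, we find a constant $C$ such that
\[
\eps_{k+1}\le C\eps_0\exp\big(C\beta_k^{-m}-\tau\eta k\big).
\]
The same bound holds at all earlier indices. By \eqref{mchoice} the exponentials are summable, and their sum does not depend on $\eps_0$. For small $\eps_0$ we get $\sum_{l\le k+1}\eps_l\le\nu$. This completes the induction.

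\subsection{Conclusion}

Since $W_2$ is skew, $\Feas(x)=\max_i(-W_2x)_i$. By \eqref{ind} and the choice of $\eta$, for every $k$,
\[
\Feas(x_k)\ge-\min_i(\mathsf Qp_k)_i=-(1-\eps_k)\big(\min_i\psi(z_k)_i+\eta\big)\ge\eta .
\]
It remains to make the starting point uniform. The entries of $x_0$ are positive rationals. Replace each action $i$ by a number of identical copies proportional to $x_{0,i}$, and start \eqref{MP} at the uniform distribution. The total weights of the groups of copies follow the iteration analyzed above, with the same feasibility gap. Skewness, the bound on the entries, and the existence of $x^*$ are preserved. \qed

\end{document}
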